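# Stochastic Gradient Descent under Summable Correlations: The Exact Condition on the Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential averaging with weights $k^{-p}$ converges almost surely for $p\in(\frac12,1]$ when the observations have summable correlations. This averaging process is Stochastic Gradient Descent (SGD) on a parabola, and its range of exponents is that of the Robbins–Monro conditions. We determine what the same hypothesis on the data yields for general convex losses on a Hilbert space. For losses with $s$-Hölder gradients and non-increasing, non-summable step sizes $\alpha_k$, SGD converges weakly almost surely on every such problem if and only if $\sum_k\alpha_k^{(3+2s)/(2+s)}<\infty$. The critical exponent is therefore $p=\frac23$ for Lipschitz losses and $p=\frac35$ for smooth losses. When the condition fails, SGD started at a minimizer can have unbounded objective values, even if any $t$ of the samples are independent. Below the critical exponent this happens along trajectories of an ergodic dynamical system, and also for adaptive step sizes. We further find the exact dimension-free rates of averaged SGD with the best constant step size. They are $n^{-1/6}$ in the Lipschitz case and $n^{-2/7}$ in the smooth case.

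**Keywords:** stochastic gradient descent, exponential moving averages, summable correlations, limited independence, random dynamical systems.

## 1. Introduction

Consider the task of minimizing a mean of convex losses, $F(x)=\int f_\xi(x)\,dP(\xi)$, from a stream of samples $\xi_1,\xi_2,\dots$ with common law $P$. The standard method is SGD,
$$
x_{k+1}=x_k-\alpha_k\nabla f_{\xi_k}(x_k). \tag{1.1}
$$
For independent samples, the conditions
$$
\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty \tag{1.2}
$$
of Robbins and Monro (1951) give almost sure convergence. In a Hilbert space the convergence is weak (see, e.g., Barty et al. 2007). For $\alpha_k=k^{-p}$, the conditions say that $p\in(\frac12,1]$.

Samples collected along the trajectory of a dynamical system are not independent, and often all that is known about them is a decay of correlations. Köhne and Schiela (2025) study this situation for the averaging process
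$$
x_{k+1}=(1-k^{-p})\,x_k+k^{-p}\,\xi_k ,
$$
which they call $p$-EMA. They prove almost sure convergence for all $p\in(\frac12,1]$ if the observations are bounded below and have summable correlations. They single out square summability of the weights as the property that should be decisive.

Now $p$-EMA is (1.1) with $f_\xi(x)=\frac12(x-\xi)^2$. Conversely, (1.1) is an exponential average of the observations $x_k-\nabla f_{\xi_k}(x_k)$, which depend on the running average. This raises the question whether their theorem survives feedback. Do the conditions (1.2) suffice if, at every fixed $x$, the gradient noise has summable correlations?

We show that they do not, and we find the condition that replaces them. Suppose the gradients of the losses are Hölder continuous with exponent $s\in[0,1]$. The case $s=0$ contains differentiable Lipschitz losses, and $s=1$ is the smooth case. Put
$$
\kappa=\frac{3+2s}{2+s}.
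$$
The precise assumptions, which we call a *problem of class $s$*, are listed in Definition 2.1.

**Theorem 1.1.** *Let $(\alpha_k)$ be a positive, non-increasing sequence with $\sum_k\alpha_k=\infty$.*

1. *If $\sum_k\alpha_k^\kappa<\infty$, then on every problem of class $s$, SGD almost surely converges weakly to a minimizer.*
2. *If $\sum_k\alpha_k^\kappa=\infty$, then for every $t\ge2$ there is a problem of class $s$, with bounded gradients and $t$-wise independent samples, on which SGD started at a minimizer satisfies $\sup_kF(x_k)=\infty$ almost surely.*

The counterexamples live in $\ell^2$. The same effect occurs over $n$ steps in dimension polynomial in $n$, where it determines the rate of averaged SGD with the best constant step size (Theorem 4.1). The table compares the results with the independent case.

| Samples | Losses | Condition, besides $\sum\alpha_k=\infty$ | Range of $p$ | Rate |
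|---|---|---|---|---|
| independent (classical) | Lipschitz or smooth | $\sum\alpha_k^2<\infty$ | $(\frac12,1]$ | $n^{-1/2}$ |
| summable correlations | smooth | $\sum\alpha_k^{5/3}<\infty$ | $(\frac35,1]$ | $n^{-2/7}$ |
| summable correlations | Lipschitz | $\sum\alpha_k^{3/2}<\infty$ | $(\frac23,1]$ | $n^{-1/6}$ |

The exponent has a geometric explanation. The noise collected in a block of $m$ steps has length $\alpha\sqrt m$, and different blocks point in orthogonal directions. Normally their squared lengths add up, which leads to (1.2). But if the losses turn the iterate towards the noise of the *next* block, then the lengths themselves add up. Turning a unit vector through a right angle in $m$ steps takes gradients of size $1/(\alpha m)$. The losses can supply these, at a cost smaller than the gain, once $(\alpha\sqrt m)^s$ exceeds $1/(\alpha m)$. For the smallest such $m$, the gain per step is $\alpha/\sqrt m=\alpha^\kappa$. The main work is to show that fixed convex losses can anticipate the noise in this way while any $t$ samples remain independent.

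Earlier results for dependent data exclude this mechanism in one of two ways. The first is to control the data conditionally on the past. This is done through Markov structure (Benveniste et al. 1990), mixing coefficients (Duchi et al. 2012; Roy and Saminger-Platz 2025) or conditional variances of block sums (Koloskova et al. 2024). The second is to average at fixed parameters and then use compactness in $\mathbb R^d$ or a local contraction (Kushner and Yin 2003; Massé and Ollivier 2020). To our knowledge, neither part of Theorem 1.1 was known.

Our proof of part 1 subtracts an exponential average of the noise from the iterate. This device is related to Kushner's perturbed test functions, and the closest version is that of Bravo and Cominetti (2024). They obtain the sufficient condition $p>\frac23$ for nonexpansive iterations with martingale noise in finite-dimensional normed spaces. For $s=0$ we use their average, and for $s>0$ one with a longer memory. Part 2 draws on three known ideas. These are the polynomial construction of $t$-wise independent variables (Joffe 1974), losses that fail to penalize a sample-dependent direction (Feldman 2016; Amir et al. 2021), and the turning of a vector by many projections through small angles (Hundal 2004).

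Section 2 proves convergence, and Section 3 shows that the condition is necessary. Section 4 treats constant step sizes. Section 5 draws consequences for adaptive step sizes and gives two situations in which the range $(\frac12,1]$ is recovered.

## 2. Convergence of SGD

### 2.1. Summable Correlations

Let $H$ be a separable real Hilbert space and $(\Omega,\mathcal A,P)$ a probability space. We write $a\lesssim b$ if $a\le Cb$ with a constant independent of the running index.

A sequence $(Z_k)$ of centered, square integrable random vectors has *summable correlations* if
$$
|\mathbb E\langle Z_k,Z_l\rangle|\le\rho(|k-l|)\qquad\text{with}\qquad \sigma^2:=\rho(0)+2\sum_{m\ge1}\rho(m)<\infty .
$$
Since $2|c_kc_l|\le c_k^2+c_l^2$, this implies for deterministic coefficients that
$$
\mathbb E\Big\|\sum_kc_kZ_k\Big\|^2\le\sigma^2\sum_kc_k^2. \tag{2.1}
$$

**Definition 2.1.** A *problem of class $s\in[0,1]$* consists of losses $f_\xi:H\to\mathbb R$ and samples $(\xi_k)$, each with law $P$, such that:

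1. Every $f_\xi$ is convex and continuously differentiable, and for a constant $L$,
$$
\|\nabla f_\xi(x)-\nabla f_\xi(y)\|\le L\|x-y\|^s. \tag{2.2}
$$
2. For every $x$, the map $\xi\mapsto f_\xi(x)$ is integrable and $\xi\mapsto\nabla f_\xi(x)$ is square integrable. The mean $F$ has a minimizer.
3. For every fixed $x$, the noise $Z_k(x)=\nabla f_{\xi_k}(x)-\nabla F(x)$ has summable correlations. The function $\rho$ may depend on $x$.

By dominated convergence, $F$ is continuously differentiable and $\nabla F$ is the mean of $\nabla f_\xi$. Condition 3 holds whenever the samples are pairwise independent.

We need the following case of the Rademacher–Menshov theorem.

**Lemma 2.2.** *If $(Z_k)$ has summable correlations and $0\le\alpha_k\lesssim k^{-p}$ with $p>\frac12$, then $\sum_k\alpha_kZ_k$ converges almost surely.*

*Proof.* Every initial segment of $[2^j,2^{j+1})$ is a union of at most $j+1$ dyadic intervals of distinct lengths. The Cauchy–Schwarz inequality and (2.1) give
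$$
\mathbb E\max_{2^j\le n<2^{j+1}}\Big\|\sum_{k=2^j}^n\alpha_kZ_k\Big\|^2\le(j+1)^2\sigma^2\sum_{2^j\le k<2^{j+1}}\alpha_k^2\lesssim (j+1)^2\,2^{j(1-2p)}.
$$
The square roots of these bounds are summable. Hence the maxima of the norms are almost surely summable. ∎

### 2.2. An Exponential Average of the Noise

Given rates $\lambda_k\in(0,1]$, define
$$
u_1=0,\qquad u_{k+1}=(1-\lambda_k)u_k+\alpha_kZ_k. \tag{2.3}
$$
Two error terms will appear below, $\lambda_k\|u_k\|$ and $\alpha_k\|u_k\|^{1+s}$. The next lemma balances them.

**Lemma 2.3.** *Let $1\ge\alpha_1\ge\alpha_2\ge\dots>0$ with $\sum\alpha_k=\infty$ and $\sum\alpha_k^\kappa<\infty$. There are deterministic $\lambda_k\in(0,1]$ such that, for every $(Z_k)$ with summable correlations, almost surely*
$$
\sum_k\big(\lambda_k\|u_k\|+\alpha_k\|u_k\|^{1+s}\big)<\infty\qquad\text{and}\qquad u_k\to0 .
$$

*Proof.* Put $c_k=\alpha_k^{1/(2+s)}$ and
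$$
\nu_1=c_1,\qquad \nu_{k+1}=\nu_k-\tfrac{\alpha_k}2\big(\nu_k^{1+s}-c_k^{1+s}\big),\qquad\lambda_k=\alpha_k\nu_k^s .
$$
The map $r\mapsto r-\frac{\alpha_k}2r^{1+s}$ is non-decreasing on $[0,1]$. So $c_k\le\nu_k\le1$ implies $c_{k+1}\le c_k\le\nu_{k+1}\le\nu_k$, and these bounds hold for all $k$. Summing the recursion gives
$$
\sum_k\alpha_k\nu_k^{1+s}\le2+\sum_k\alpha_k^\kappa<\infty. \tag{2.4}
$$

Let $V_k$ be the sum of the squared coefficients of $Z_1,\dots,Z_{k-1}$ in $u_k$. If $V_k\le\nu_k^2$, then
$$
V_{k+1}\le(1-\lambda_k)\nu_k^2+\alpha_kc_k^{2+s}\le\nu_k^2-\alpha_k\nu_k\big(\nu_k^{1+s}-c_k^{1+s}\big)\le\nu_{k+1}^2 .
$$
Thus $\mathbb E\|u_k\|^2\le\sigma^2\nu_k^2$ for all $k$, by (2.1). By Jensen's inequality and (2.4), the series in the claim has finite expectation.

Monotonicity gives $\alpha_k\lesssim k^{-1/\kappa}$, and $1/\kappa\ge\frac35$. By Lemma 2.2,
$$
u_n=\sum_{k<n}\alpha_kZ_k-\sum_{k<n}\lambda_ku_k
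$$
converges almost surely. The limit is zero because $\sum\alpha_k\|u_k\|^{1+s}<\infty$ and $\sum\alpha_k=\infty$. ∎

### 2.3. An Energy Inequality

Let $f$ be convex and differentiable. Adding the gradient inequalities around the cycle $x\to y\to z\to x$ gives the classical three-point inequality
$$
\langle\nabla f(z)-\nabla f(y),x-z\rangle\le\langle\nabla f(x)-\nabla f(y),x-y\rangle. \tag{2.5}
$$

We compare SGD with a deterministic sequence $y_{k+1}=y_k-\alpha_k\nabla F(y_k)$, for example a constant minimizer. Define $u_k$ by (2.3) with $Z_k=Z_k(y_k)$, and put
$$
h_k=x_k-y_k+u_k,\qquad D_k=\nabla f_{\xi_k}(x_k)-\nabla f_{\xi_k}(y_k),\qquad d_k=\langle D_k,x_k-y_k\rangle\ge0 .
$$
The noise is evaluated only at deterministic points.

**Lemma 2.4.** *For every $k$,*
$$
\begin{aligned}
\|h_{k+1}\|^2\le{}&\|h_k\|^2-\alpha_kd_k+4L\alpha_k\|u_k\|^{1+s}+2\lambda_k\|u_k\|\|h_k\|\\
&+2L^2\alpha_k^2\big(1+2\|h_k\|^2+2\|u_k\|^2\big)+2\lambda_k^2\|u_k\|^2 .
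\end{aligned} \tag{2.6}
$$

*Proof.* We have $h_{k+1}=h_k-\alpha_kD_k-\lambda_ku_k$. Taking $z=x_k-w$ in (2.5) and using (2.2), we get
$$
\langle D_k,w\rangle\le d_k+L\|w\|^{1+s}\qquad\text{for all }w\in H.
$$
With $w=-2u_k$ this yields $-2\langle D_k,h_k\rangle\le-d_k+4L\|u_k\|^{1+s}$. Now expand $\|h_{k+1}\|^2$ and use $\|D_k\|^2\le L^2(1+\|x_k-y_k\|^2)$. ∎

### 2.4. Almost Sure Convergence

**Theorem 2.5.** *Let $(\alpha_k)$ be positive and non-increasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^\kappa<\infty$. For every problem of class $s$ and every initial point, possibly random, $(x_k)$ almost surely converges weakly to a minimizer of $F$.*

*Proof.* Dropping finitely many steps, we may assume $\alpha_1\le1$.

*Step 1: distances to minimizers converge.* Fix a minimizer $y$. Take $y_k=y$ and the rates of Lemma 2.3. Then (2.6) implies
$$
1+\|h_{k+1}\|^2\le(1+\epsilon_k)(1+\|h_k\|^2)-\alpha_kd_k
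$$
with $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$ almost surely. Dividing by $\prod_{l\le k}(1+\epsilon_l)$ shows that $\|h_k\|$ converges and $\sum\alpha_kd_k<\infty$. Since $u_k\to0$, the distance $\|x_k-y\|$ converges too.

Apply this to a countable dense set of minimizers. Almost surely, $\|x_k-y\|$ then converges for all minimizers $y$. In particular, $(x_k)$ is bounded.

*Step 2: weak cluster points are minimizers.* Keep one minimizer $y$ fixed, and fix $z\in H$ and $T>0$. Let $n'$ be the first index with $\sum_{k=n}^{n'}\alpha_k\ge T$. The sequence $(D_k)$ is bounded and $\sum\alpha_kZ_k(y)$ converges. So, as $n\to\infty$,
$$
\max_{n\le k\le n'}\|x_k-x_n\|\le CT+o(1),
$$
where the random constant $C$ does not depend on $T$.

The vectors $Y_k=\nabla f_{\xi_k}(z)-\nabla f_{\xi_k}(y)$ are bounded by (2.2). They equal $\nabla F(z)+Z_k(z)-Z_k(y)$, so Lemma 2.2 gives $\sum_{k=n}^{n'}\alpha_kY_k\to T\nabla F(z)$. By (2.5), $\langle Y_k,x_k-z\rangle\le d_k$. Multiplying by $\alpha_k$ and summing from $n$ to $n'$ yields
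$$
T\langle\nabla F(z),x_n-z\rangle\le C'T^2+o(1).
$$
Letting $T\to0$, we obtain $\limsup_n\langle\nabla F(z),x_n-z\rangle\le0$.

Almost surely this holds for all $z$ in a countable dense set. Every weak cluster point $\bar x$ therefore satisfies $\langle\nabla F(z),\bar x-z\rangle\le0$ on that set, and by continuity for all $z$. Taking $z=\bar x-r\nabla F(\bar x)$ and $r\downarrow0$ shows $\nabla F(\bar x)=0$.

*Step 3: the cluster point is unique.* We use Opial's argument. If $\bar x$ and $\tilde x$ are weak cluster points, then $\|x_k-\bar x\|^2-\|x_k-\tilde x\|^2$ converges by Steps 1 and 2. Hence $\langle x_k,\bar x-\tilde x\rangle$ converges, which forces $\bar x=\tilde x$. ∎

## 3. On the Condition $\sum\alpha_k^\kappa<\infty$

We prove a stronger form of the second part of Theorem 1.1. The counterexample depends only on a lower bound for the step sizes.

**Theorem 3.1.** *Let $t\ge2$, and let $(a_k)$ be positive and non-increasing with $\sum a_k^\kappa=\infty$. There is a problem of class $s$ on $\ell^2$ with $L=1$, $\|\nabla f_\xi\|\le1$, $\min F=F(0)=0$ and $t$-wise independent samples that has the following property. Almost surely, for all bounded sequences $(\alpha_k)$ with $\inf_k\alpha_k/a_k>0$ simultaneously, SGD with $x_1=0$ satisfies*
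$$
\sup_kF(x_k)=\infty\qquad\text{and hence}\qquad\sup_k\|x_k\|=\infty .
$$
*If $\sup_kka_k^\kappa=\infty$, the samples can in addition be chosen stationary and ergodic.*

The proof has three parts.

1. We show that a certain deterministic recursion in $\mathbb R^n$, which is allowed to anticipate the noise, can be realized by SGD with $t$-wise independent samples (Lemma 3.2).
2. We choose the recursion so that it leaves a prescribed ball (Lemma 3.3).
3. We fit the parameters to $(a_k)$ (Lemma 3.4) and take a direct sum.

### 3.1. Realizing a Recursion with $t$-wise Independent Samples

Put $\Gamma=\sqrt{7t}$. For a parameter $r_0\in(0,1]$, let $\psi$ be the convex $C^1$ function that vanishes on $(-\infty,0]$ and has
$$
\psi'(r)=\min\{1,\ r^s,\ r/r_0\}\qquad(r>0).
$$
For $r\ge r_0$ we have $\psi'(r)=\min\{1,r\}^s$. The parameter $r_0$ only serves to keep $\psi$ differentiable when $s=0$.

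Fix $n\ge2$ and $R>0$, and let $\delta_1,\dots,\delta_n$ be the standard basis of $\mathbb R^n$. Suppose we are given vectors $N_k\in\mathbb R^n$ of norm $0$ or $1$ and thresholds
$$
\tau_k\ge2\Gamma R\,\|N_k\|_\infty\qquad(1\le k\le n). \tag{3.1}
$$
For a starting position $k_0$ and step sizes $\alpha_k\ge0$, consider
$$
X_{k_0}=0,\qquad X_{k+1}=X_k+\alpha_k\delta_k-\alpha_k\,\psi'\big(\langle N_k,X_k\rangle-\tau_k\big)N_k\qquad(k_0\le k\le n). \tag{3.2}
$$
The vector $\delta_k$ plays the role of the noise at time $k$. Note that $N_k$ may involve $\delta_l$ with $l>k$.

**Lemma 3.2.** *There are a set $\Omega$ with $|\Omega|\le(2n)^{4t+2}$, convex $C^1$ losses $(f_\xi)_{\xi\in\Omega}$ on $\mathbb R^\Omega$, and $t$-wise independent uniform samples $\xi_1,\dots,\xi_n$ with the following properties. We have $f_\xi(0)=0$, $\|\nabla f_\xi\|\le2$ and $F\ge0$, and (2.2) holds with $L=3$. On an event of probability at least $1-n^{-8}$, there is a linear isometry $\iota:\mathbb R^n\to\mathbb R^\Omega$ such that:*

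1. *For every $k_0$ and all step sizes, SGD with $x_{k_0}=0$ satisfies $x_k=\iota X_k$ for every $k\le n+1$ such that $\|X_l\|\le2R$ for $k_0\le l<k$.*
2. *For every $X\in\mathbb R^n$ and every unit vector $N\in\mathbb R^n$,*
$$
F(\iota X)\ge\tfrac12\,\psi\big(\langle N,X\rangle-2\Gamma R\|N\|_\infty\big). \tag{3.3}
$$

*Proof. The samples.* Choose a prime $q$ with $n<q<2n$. Put $\Omega=\mathbb F_q^{4t+2}$ and $\chi_k=(1,k,\dots,k^{4t+1})\in\Omega$. Any set of at most $4t+2$ of the vectors $\chi_1,\dots,\chi_n$ is linearly independent. Let $\omega$ be a uniformly random polynomial of degree less than $t$ with coefficients in $\Omega$, and set
$$
\xi_k(\omega)=\omega(k)+\chi_k .
$$
By interpolation, these samples are uniform and $t$-wise independent.

Call $\omega$ *good* if the $2n$ points $\pm\xi_k(\omega)$ are distinct. By pairwise independence, this fails with probability at most $n^2/|\Omega|\le n^{-8}$. Define
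$$
z_\xi=\frac{\mathbf 1_{\xi}-\mathbf 1_{-\xi}}{\sqrt2}\in\mathbb R^\Omega,\qquad\iota_\omega\delta_k=z_{\xi_k(\omega)} .
$$
The vectors $z_\xi$ have mean zero, and $z_\xi\perp z_{\xi'}$ unless $\xi'=\pm\xi$. For good $\omega$, the linear map $\iota_\omega$ is an isometry.

*Different sample paths hardly overlap.* Let $\omega\ne\omega'$ be good. We claim that fewer than $7t$ pairs $(k,l)$ satisfy $\xi_k(\omega)=\pm\xi_l(\omega')$.

Pairs with $k=l$ and the sign $+$ are roots of $\omega-\omega'$, so there are at most $t-1$ of them. For every other pair, $\chi_k\mp\chi_l$ is nonzero and lies in the span of the $2t$ coefficients of $\omega$ and $\omega'$. By goodness, an index occurs at most once as a first entry and at most once as a second entry. So each pair shares an index with at most two others.

If there were more than $6t$ of these other pairs, we could greedily select $2t+1$ with disjoint index sets. They involve at most $4t+2$ indices, so their vectors $\chi_k\mp\chi_l$ would be linearly independent. This is impossible in a space of dimension at most $2t$, which proves the claim.

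The Cauchy–Schwarz inequality now gives
$$
\|\iota_{\omega'}^*\iota_\omega Y\|_1\le\Gamma\|Y\|\qquad\text{for all }Y\in\mathbb R^n. \tag{3.4}
$$

*The losses.* Let $K_\xi\subset\mathbb R^\Omega$ be the closed convex set defined by one constraint for each good $\omega$:
$$
\begin{cases}
\langle N_k,\iota_\omega^*x\rangle\le\tau_k&\text{if }\xi=\xi_k(\omega)\text{ for some (necessarily unique) }k,\\[2pt]
\|\iota_\omega^*x\|_1\le2\Gamma R&\text{otherwise.}
\end{cases}
$$
This set contains $0$. By (3.1), the inequality in the second line implies the one in the first. Define
$$
f_\xi(x)=\psi\big(\operatorname{dist}(x,K_\xi)\big)-\langle z_\xi,x\rangle .
$$
These losses are convex and $C^1$, with $f_\xi(0)=0$ and $F\ge0$. If $\Pi_\xi$ denotes the projection onto $K_\xi$, then
$$
\nabla f_\xi(x)=G(x-\Pi_\xi x)-z_\xi,\qquad G(v)=\psi'(\|v\|)\frac v{\|v\|},\quad G(0)=0 .
$$
In particular, $\|\nabla f_\xi\|\le2$. On $[0,\infty)$ the function $\psi'$ is concave and non-decreasing, and it vanishes at $0$. For $\|v\|\ge\|w\|>0$ it follows that
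$$
\|G(v)-G(w)\|\le\psi'(\|v\|)-\psi'(\|w\|)+2\psi'(\|w\|)\min\Big\{1,\frac{\|v-w\|}{\|w\|}\Big\}\le3\psi'(\|v-w\|).
$$
Since $I-\Pi_\xi$ is nonexpansive, (2.2) holds with $L=3$.

*The two assertions.* Let the realized $\omega$ be good and put $\iota=\iota_\omega$. Let $\xi=\xi_k(\omega)$ and $\|X\|\le2R$. The projection of $\iota X$ onto the constraint belonging to $\omega$ is $\iota Y$, where
$$
Y=X-(\langle N_k,X\rangle-\tau_k)_+N_k,\qquad\|Y\|\le\|X\|\le2R .
$$
By (3.4), $\iota Y$ also satisfies the constraint belonging to every other good $\omega'$. Hence $\Pi_\xi\iota X=\iota Y$, and
$$
\nabla f_\xi(\iota X)=\iota\big(\psi'(\langle N_k,X\rangle-\tau_k)N_k-\delta_k\big).
$$
The first assertion follows by induction.

At least half of all $\xi\in\Omega$ are different from $\xi_1(\omega),\dots,\xi_n(\omega)$. For these, $K_\xi$ lies in the half-space $\{x:\langle\iota N,x\rangle\le2\Gamma R\|N\|_\infty\}$. This proves (3.3). ∎

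### 3.2. Turning the Iterate Towards the Future Noise

Let $I_1,J_1,I_2,\dots,J_{M-1},I_M$ be disjoint intervals in $\{1,\dots,n\}$, listed from left to right, with
$$
|I_b|=|J_b|=m_b,\qquad64\Gamma^2\le m_1\le\dots\le m_M .
$$
Noise is collected during $I_b$, and the iterate is turned during $J_b$. Let $\underline a_b>0$ be numbers that will bound the step sizes from below. Put $\eta_b=\underline a_b\sqrt{m_b}$ and assume
$$
\underline a_b\,m_b\min\{1,\eta_b\}^s\ge16\,\Gamma R. \tag{3.5}
$$

Let $v_b=m_b^{-1/2}\sum_{k\in I_b}\delta_k$ and $\Delta_b=\pi/(2m_b)$. If $k$ is the $i$-th element of $J_b$, set
$$
N_k=\sin(i\Delta_b)\,v_b-\cos(i\Delta_b)\,v_{b+1},\qquad\tau_k=\eta_b/8 .
$$
For all other $k$, set $N_k=0$ and $\tau_k=0$. Finally, take $r_0=\min\{1,R/8,\min_b\eta_b/8\}$.

On $J_b$ we have $\|N_k\|_\infty\le m_b^{-1/2}$, so (3.5) implies (3.1). It also implies
$$
R\Delta_b\le\underline a_b\,\psi'(\eta_b/8)\le\underline a_b. \tag{3.6}
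$$

**Lemma 3.3.** *Let $k_0\le\min I_{b_0}$ and $\sum_{b=b_0}^{b_1}\eta_b>4R$. Suppose $\alpha_k\ge\underline a_b$ on $I_b$ for $b_0\le b\le b_1$, and on $J_b$ for $b_0\le b<b_1$. Then the solution of (3.2) satisfies $\|X_k\|>R$ for some $k\le1+\max I_{b_1}$. Moreover, for all $k$,*
$$
\|X_k\|_\infty\le\max_l\alpha_l+\|X_k\|/\sqrt{m_1}. \tag{3.7}
$$

*Proof.* The vector $X_k$ is the sum of $\sum_{k_0\le l<k}\alpha_l\delta_l$ and an element of $\operatorname{span}(v_b)$. On each $I_b$, its entries therefore differ by at most $\max_l\alpha_l$ from their mean $\langle v_b,X_k\rangle/\sqrt{m_b}$. Its remaining entries lie in $[0,\max_l\alpha_l]$. This proves (3.7).

Suppose now that $\|X_k\|\le R$ for all $k\le1+\max I_{b_1}$. During $I_b$, the coordinate $\langle v_b,X_k\rangle$ increases by at least $\eta_b$. Outside the listed intervals, none of these coordinates changes. It remains to examine $J_b$.

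Write $m=m_b$, $\Delta=\Delta_b$ and $\tau=\eta_b/8$. Let $(r_i,\ell_i)$ be the coordinates of the state after $i$ steps of $J_b$ with respect to the orthonormal pair
$$
\cos(i\Delta)v_b+\sin(i\Delta)v_{b+1},\qquad\sin(i\Delta)v_b-\cos(i\Delta)v_{b+1}.
$$
No earlier update involves $v_{b+1}$, so $\ell_0=0$. For $k\in J_b$, the vector $\delta_k$ is orthogonal to this plane. If $k$ is the $i$-th element of $J_b$, then (3.2) becomes
$$
\begin{aligned}
r_i&=r_{i-1}\cos\Delta-\ell_{i-1}\sin\Delta,\\
\tilde\ell_i&=r_{i-1}\sin\Delta+\ell_{i-1}\cos\Delta,\\
\ell_i&=\tilde\ell_i-\alpha_k\psi'(\tilde\ell_i-\tau).
\end{aligned}
$$

We show by induction that $\ell_i\le2\tau$. If $\tilde\ell_i\le2\tau$, this is clear. Otherwise, by (3.6),
$$
\ell_i\le R\Delta+2\tau-\underline a_b\psi'(\tau)\le2\tau .
$$

Consequently $r_i\ge r_{i-1}-R\Delta^2/2-2\tau\Delta$. By (3.6) and $\sqrt m\ge8$, the total decrease of the first coordinate during $J_b$ is at most
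$$
\frac\pi4R\Delta+\pi\tau\le\Big(\frac\pi{32}+\frac\pi8\Big)\eta_b\le\frac{\eta_b}2 .
$$
So the $v_{b+1}$-coordinate after $J_b$ is at least the $v_b$-coordinate before $J_b$, minus $\eta_b/2$.

The $v_{b_0}$-coordinate before $I_{b_0}$ is at least $-R$. The $v_{b_1}$-coordinate after $I_{b_1}$ is therefore at least $-R+\frac12\sum_{b=b_0}^{b_1}\eta_b>R$. This is a contradiction. ∎

### 3.3. Choice of the Intervals

**Lemma 3.4.** *Let $1\ge a_1\ge a_2\ge\dots>0$ with $\sum a_k^\kappa=\infty$, and let $R\ge8\Gamma$ and $\epsilon>0$. There are losses as in Lemma 3.2 and an infinite sequence of $t$-wise independent uniform samples with the following property. With probability at least $1-\epsilon$, for all step sizes with $a_k\le\alpha_k\le1$, SGD with $x_1=0$ satisfies $\sup_kF(x_k)\ge R/8$. If $\sup_kka_k^\kappa=\infty$, the samples can be chosen stationary.*

*Proof.* It suffices to make (3.2) leave the ball of radius $R$. Indeed, let $X$ be the state at the first exit and put $N=X/\|X\|$. By (3.7), $\|N\|_\infty\le1/(4\Gamma)$. Lemma 3.2 shows that SGD reaches $\iota X$ and that
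$$
F(\iota X)\ge\tfrac12\psi(R/2)\ge\tfrac12(R/2-1)\ge R/8 .
$$

Put
$$
\beta=2(\kappa-1)=\frac{2+2s}{2+s},\qquad K=16\Gamma R,\qquad m(a)=\lceil Ka^{-\beta}\rceil\quad(0<a\le1).
$$
Since $\beta\ge1$ and $\beta(1+s/2)=1+s$, we have $a\,m(a)\ge K$ and $a^{1+s}m(a)^{1+s/2}\ge K$. Thus (3.5) holds for $\underline a_b=a$ and $m_b=m(a)$. We also have $m(a)\ge64\Gamma^2$ and
$$
a\sqrt{m(a)}\ge\frac{m(a)\,a^\kappa}{\sqrt{2K}}. \tag{3.8}
$$

*The general case.* The sets $\{k:2^{-i}<a_k\le2^{1-i}\}$, $i\ge1$, are successive intervals that cover $\mathbb N$. Fill the $i$-th one with as many consecutive pairs $I_b,J_b$ of intervals of length $m(2^{-i})$ as possible. For these pairs put $\underline a_b=2^{-i}$.

Fewer than $2m(2^{-i})$ indices are left over. They contribute $\lesssim2^{-i(\kappa-\beta)}$ to $\sum a_k^\kappa$, and this is summable because $\kappa-\beta=1/(2+s)>0$. So $\sum a_k^\kappa$ still diverges over the covered indices. By (3.8), $\sum_b\eta_b=\infty$.

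Choose $M$ with $\sum_{b\le M}\eta_b>4R$, and then $n\ge\max I_M$ with $n^{-8}\le\epsilon$. Lemma 3.3 applies with $k_0=1$. To obtain an infinite sequence of samples, concatenate independent copies of $(\xi_1,\dots,\xi_n)$.

*The stationary case.* Take an index $k_*$, and put $a=a_{k_*}$ and $m=m(a)$. We have $k_*/m\ge k_*a^\kappa/(2K)$. By this and (3.8), we can choose $k_*$ so that
$$
k_*\ge12m\qquad\text{and}\qquad\frac{k_*}{4m}\,a\sqrt m>4R .
$$
Let $n$ be any sufficiently large prime. Cover $\{1,\dots,n\}$, up to fewer than $2m$ final positions, by alternating intervals $I_b,J_b$ of length $m$, with $\underline a_b=a$.

Concatenate independent copies of $(\xi_1,\dots,\xi_n)$, and start reading at an independent uniform position $k_0\in\{1,\dots,n\}$. The resulting sequence is stationary. Conditionally on $k_0$, any $t$ of its terms are independent and uniform, so the same holds unconditionally.

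With probability at least $1-k_*/n-n^{-8}\ge1-\epsilon$, the first copy is good and contains the first $k_*$ samples. These positions contain at least $k_*/(4m)$ complete intervals $I_b$, and the first $k_*$ step sizes are at least $a$. Lemma 3.3 applies, with the step sizes indexed by position in the copy. ∎

*Proof of Theorem 3.1.* After scaling $(a_k)$, we may assume $a_1\le1$. For $j\ge1$ put $w_j=2^{-j}/3$. Apply Lemma 3.4 to the sequence $(w_j^2a_k)_k$, with $R_j=8\Gamma j/w_j$ and $\epsilon=2^{-j}$. This gives losses $f^j$ on finite-dimensional spaces $H_j$, with means $F^j\ge0$.

Take the corresponding sample sequences independent of each other. Put $\xi_k=(\xi_k^j)_j$ and
$$
f_\xi(x)=\sum_jw_jf^j_{\xi^j}(x^j)\qquad\text{on }H=\bigoplus_jH_j\cong\ell^2 .
$$
The series of gradients converges uniformly. So $f_\xi$ is convex and $C^1$, with $\|\nabla f_\xi\|\le1$ and $L=1$. The samples are identically distributed and $t$-wise independent, and $F=\sum_jw_jF^j\ge0=F(0)$.

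In $H_j$, the iteration is SGD for $f^j$ with step sizes $w_j\alpha_k$. For any admissible $(\alpha_k)$ and all large $j$, these lie in $[w_j^2a_k,1]$. By the Borel–Cantelli lemma, almost surely the event of Lemma 3.4 occurs for all large $j$. For such $j$,
$$
\sup_kF(x_k)\ge w_jR_j/8\ge j .
$$

It remains to check ergodicity in the stationary case. Choose the primes $n_j$ distinct. The $j$-th sequence is generated by the measure preserving map that advances a position in $\mathbb Z/n_j\mathbb Z$ and shifts an i.i.d. sequence of polynomials whenever the position wraps around.

Consider finitely many components. By the Chinese remainder theorem, their joint position runs through a single cycle of length $\prod n_j$. The return map to any joint position is a product of powers of Bernoulli shifts, which is ergodic. So every finite product of the systems is ergodic. Functions of finitely many components are dense in $L^2$, so the full product is ergodic as well. ∎

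Theorems 2.5 and 3.1 together prove Theorem 1.1.

## 4. SGD with Constant Step Sizes

For a quantitative statement, the correlation bound has to be uniform. Let $\mathcal P_s$ consist of the problems of class $s$ with $L=1$, with a minimizer of norm at most $1$, and with
$$
|\mathbb E\langle Z_k(x),Z_l(y)\rangle|\le\rho(|k-l|)\quad\text{for all }x,y,\qquad\rho(0)+2\sum_{m\ge1}\rho(m)\le1 .
$$
Run SGD from $x_1=0$ with a constant step size $\alpha$, and let $\bar x_n=\frac1n\sum_{k\le n}x_k$. For independent samples, the classical choice $\alpha=n^{-1/2}$ gives an error of order $n^{-1/2}$ (cf. Nemirovski et al. 2009).

**Theorem 4.1.** *As $n\to\infty$,*
$$
\inf_{\alpha>0}\ \sup_{\mathcal P_s}\ \mathbb E\big[F(\bar x_n)-\min F\big]\ \asymp\ n^{-\frac{(1+s)^2}{2(s^2+3s+3)}} .
$$
*For each fixed $t\ge2$, the lower bound holds with $t$-wise independent samples in dimension at most $(2n)^{4t+2}$. Its constant then depends on $s$ and $t$.*

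*Proof.* Define
$$
\varepsilon=n^{-\frac{1+s}{2(s^2+3s+3)}},\qquad\alpha_*=\frac{\varepsilon^{-1-s}}n,\qquad\lambda=\varepsilon^{4+2s},\qquad\nu=\frac{\alpha_*}{\sqrt\lambda}=\varepsilon^{\frac{3+s}{1+s}}\le\varepsilon .
$$
The claimed rate is $\varepsilon^{1+s}$. Direct computation gives $n\lambda=\varepsilon^{-2/(1+s)}\to\infty$ and
$$
n\lambda\nu=\varepsilon,\qquad n\alpha_*\nu^{1+s}=\varepsilon^2,\qquad n\alpha_*^2\le\varepsilon^2,\qquad\nu^s=n\lambda^{3/2}. \tag{4.1}
$$

*Upper bound.* Take $\alpha=\alpha_*$. As Amir et al. (2022) do for full-batch gradient descent, we compare with gradient descent $(y_k)$ on $F$, started at $0$.

Use $\lambda_k=\lambda$ in (2.3). By (2.1), $\mathbb E\|u_k\|^2\le\nu^2$. Let $Q^2=\max_{k\le n}\mathbb E\|h_k\|^2$, which is finite. Summing the expectations of (2.6) and using (4.1), we get
$$
Q^2\le12\varepsilon^2+2\varepsilon Q+4\varepsilon^2Q^2 .
$$
For large $n$ this gives $Q\lesssim\varepsilon$, and hence $\mathbb E\|\bar x_n-\bar y_n\|^2\lesssim\varepsilon^2$.

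For a minimizer $x^*$ of norm at most $1$,
$$
\|y_{k+1}-x^*\|^2\le\|y_k-x^*\|^2-2\alpha(F(y_k)-\min F)+\alpha^2(1+\|y_k-x^*\|^2).
$$
Since $n\alpha^2\le1$, these distances stay bounded for $k\le n$. Summation and convexity give $F(\bar y_n)-\min F\lesssim1/(n\alpha)=\varepsilon^{1+s}$.

Finally, (2.2) implies $F(y+w)+F(y-w)\le2F(y)+2\|w\|^{1+s}$. Therefore
$$
F(\bar x_n)-\min F\le2\big(F(\bar y_n)-\min F\big)+2\|\bar x_n-\bar y_n\|^{1+s},
$$
and the expectation of the right side is $\lesssim\varepsilon^{1+s}$.

*Lower bound for $\alpha\le3\alpha_*$.* On $\mathbb R$, take the deterministic loss with derivative
$$
F'(x)=\tfrac16\varepsilon^{1+s}\max\{-1,\min\{1,x-1\}\}.
$$
Its minimizer is $1$, while the first $n$ iterates are at most $\frac12$. The error is at least $\varepsilon^{1+s}/48$.

*Lower bound for $\alpha>3\alpha_*$.* We use the losses of Lemma 3.2 divided by $3$, which belong to $\mathcal P_s$. This amounts to running (3.2) with step size $a=\alpha/3\ge\alpha_*$. Put
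$$
m=\lceil1/\lambda\rceil,\qquad R=\frac{an}{32\Gamma\sqrt m}\gtrsim\varepsilon .
$$
All of the following statements hold for large $n$, uniformly in $\alpha$.

Fill $\{1,\dots,\lfloor n/8\rfloor\}$ with alternating intervals of length $m$, and take $\underline a_b=a$. Then $\eta_b\ge\nu$. Condition (3.5) holds because, by (4.1),
$$
am\nu^s\ge an/\sqrt m=32\Gamma R .
$$
There are at least $n/(20m)$ intervals $I_b$, so $\sum_b\eta_b\ge\frac85\Gamma R>4R$. By Lemma 3.3, the first time $k_1$ with $\|X_{k_1}\|>R$ is at most $n/8+1$.

The time $k_1$ is deterministic. Reset $N_k=0$ for $k\ge k_1$, and apply Lemma 3.2 to this modified recursion. Since $a\sqrt n/R=32\Gamma\sqrt{m/n}\to0$, we have
$$
\|X_k-X_{k_1}\|\le a\sqrt n\le R/4\quad(k\ge k_1),\qquad\|X_{k_1}\|\le R+2a .
$$
So all states have norm at most $2R$. With probability at least $1-n^{-8}$, we thus have $\bar x_n=\iota\bar X_n$.

Let $N=X_{k_1}/\|X_{k_1}\|$. Then
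$$
\langle N,\bar X_n\rangle\ge\tfrac78\cdot\tfrac34R-\tfrac18R\ge\tfrac12R .
$$
By (3.7), $\|N\|_\infty\le a/R+m^{-1/2}\le1/(8\Gamma)$. Now (3.3) bounds the error from below by
$$
\tfrac16\psi(R/4)\ge\tfrac R{48}\min\{1,R/8\}^s\gtrsim\varepsilon^{1+s}. \qquad∎
$$

**Remark 4.2.** For $\alpha=n^{-1/2}$, the last part of the proof has $R\asymp\sqrt{n\lambda}\to\infty$. With the classical step size, the worst-case error therefore grows polynomially in $n$.

## 5. Implications on the Choice of Step Sizes

### 5.1. Adaptive Step Sizes

The work of Köhne and Schiela (2025) is motivated by step sizes that are estimated along the trajectory, as in Köhne et al. (2023). There the samples are independent, and the dependence comes from the iteration itself. Theorem 3.1 limits what any such rule can do when the samples only have summable correlations. Its exceptional null set does not depend on the step sizes, so these may depend on the data in any way.

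**Corollary 5.1.** *For every $t\ge2$ there is a single smooth convex problem, with bounded gradients and stationary, ergodic, $t$-wise independent samples, on which the following holds almost surely. If the step sizes are bounded and $\inf_kk^p\alpha_k>0$ for some $p<\frac35$, then SGD started at the minimizer $0$ satisfies $\sup_kF(x_k)=\infty$.*

*Proof.* Apply Theorem 3.1 with $s=1$ and $a_k=\big(\log(k+2)/(k+2)\big)^{3/5}$. ∎

For example, the AdaGrad-Norm step sizes (Ward et al. 2020)
$$
\alpha_k=c\Big(1+\sum_{l\le k}\|\nabla f_{\xi_l}(x_l)\|^2\Big)^{-1/2}
$$
are at least $c(1+k)^{-1/2}$ on this problem. So the method diverges for every $c>0$.

### 5.2. Recovering the Range $p\in(\frac12,1]$

The counterexamples use both the lack of curvature and the order of the samples. Removing either restores the classical range. We include the short proofs, which follow standard lines. The first statement contains $p$-EMA as a special case.

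**Proposition 5.2.** *Consider a problem of class $s$, and let $\alpha_k=ck^{-p}$ with $c>0$ and $p\in(\frac12,1]$.*

1. *Let $s=1$, and let $f_\xi$ be $\mu_\xi$-strongly convex, where $\mu_\xi\in[0,L]$ has mean $\mu>0$. If $(\mu_{\xi_k}-\mu)$ has summable correlations, then SGD almost surely converges in norm to the minimizer.*
2. *Replace $\xi_k$ in (1.1) by $\xi_{i_k}$, where $i_k$ is uniform on $\{1,\dots,k\}$ and drawn independently of everything else. Then the iterates almost surely converge weakly to a minimizer.*

*Proof.* 1. Drop finitely many steps so that $\alpha_k\le1$. Let $y_k$ be the minimizer and take $\lambda_k=\alpha_k$. By Lemma 2.2, the tails $T_k=\sum_{l\ge k}\alpha_lZ_l$ tend to zero. Since
$$
u_{k+1}+T_{k+1}=(1-\alpha_k)(u_k+T_k)+\alpha_kT_k,
$$
we get $u_k\to0$. We also have $d_k\ge\mu_{\xi_k}(\frac12\|h_k\|^2-\|u_k\|^2)$. So (2.6) gives
$$
\|h_{k+1}\|^2\le\exp\big(-\tfrac12\alpha_k\mu_{\xi_k}+o(\alpha_k)\big)\|h_k\|^2+o(\alpha_k).
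$$
The series $\sum\alpha_k(\mu_{\xi_k}-\mu)$ converges by Lemma 2.2. The product of the exponential factors from $k$ to $n$ is therefore at most $C\exp(-\frac\mu4\sum_{l=k}^n\alpha_l)$, with a random constant $C$. Hence $h_k\to0$.

2. Let $\mathcal F_k$ be generated by $x_1$, all samples, and $i_1,\dots,i_{k-1}$. For fixed $y$, let $\bar Z_k$ be the conditional mean of $Z_{i_k}(y)$ and $S_k$ the conditional mean of its squared norm. By (2.1), $\mathbb E\|\bar Z_k\|\lesssim k^{-1/2}$, while $\mathbb ES_k$ is constant. Thus
$$
\epsilon_k=\alpha_k\|\bar Z_k\|+2\alpha_k^2(L^2+S_k)
$$
is almost surely summable. Together with martingale convergence, this shows that $\sum\alpha_kZ_{i_k}(y)$ converges. If $y$ is a minimizer, then
$$
\mathbb E\big[\|x_{k+1}-y\|^2+2\alpha_kd_k\,\big|\,\mathcal F_k\big]\le(1+\epsilon_k)\|x_k-y\|^2+\epsilon_k .
$$
Consequently,
$$
\Big(1+\|x_k-y\|^2+2\sum_{l<k}\alpha_ld_l\Big)\prod_{l<k}(1+\epsilon_l)^{-1}
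$$
is a non-negative supermartingale, conditionally on $\mathcal F_1$. So $\sum\alpha_kd_k<\infty$ and $\|x_k-y\|$ converges. The rest of the proof of Theorem 2.5 applies unchanged. ∎

## 6. Conclusion

Summable correlations are enough for exponential averaging to converge in the full Robbins–Monro range. For convex SGD in a Hilbert space, where the observations depend on the running average, they are enough exactly when $\sum\alpha_k^{(3+2s)/(2+s)}<\infty$. No fixed order of independence improves this condition or the rates of Theorem 4.1. The range $(\frac12,1]$ returns under strong convexity of the losses, or when past samples are redrawn at random.

Two questions remain open. At the critical exponent $p=1/\kappa$ itself, our samples are identically distributed and $t$-wise independent but not stationary, and we do not know whether stationarity changes the answer there. It would also be interesting to know the critical exponent for least squares losses.
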